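# Instability Between Exponentiated Gradient and Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linear losses, neither gradient descent nor exponentiated gradient increases the dual distance between two runs. We ask whether the hypentropy update, which interpolates between them through a parameter $\beta$, keeps this distance bounded. On the $\ell_1$ ball in dimension $d\ge3$ there is a sharp threshold $\beta_d$. For $\beta\ge\beta_d$, perturbations never grow by more than a factor $3d$. For $\beta<\beta_d$, they can grow by $e^{\Theta(\eta T)}$ in $T$ steps of size $\eta$. We prove that $\beta_3=1/\sqrt3$ and $\beta_d=(d/4)^{d/4}e^{o(d)}$. At the standard tuning, an exponentially small change of $\beta$ can change the cumulative loss by $\Omega(T)$. The spectral update is unstable for every $\beta$ as soon as the matrices have two rows and two columns.

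## 1 Introduction

Run an online algorithm twice on the same linear losses, from two nearby states. For projected gradient descent (GD) the runs stay close, because Euclidean projections are nonexpansive. For exponentiated gradient with signed weights (EG±) they stay close for another reason: the log-ratios of the positive and negative weights are only translated.

Ghai, Hazan and Singer (2019) connected the two methods by the hypentropy update (HU). It is mirror descent with a regularizer $\phi_\beta$, and it resembles EG± for $\beta\approx1/d$ and tends to GD as $\beta\to\infty$. They showed that its regret bounds interpolate between those of the two methods. We ask whether its stability does too.

It does not. On the $\ell_1$ ball in dimension $d\ge3$, HU is exponentially sensitive exactly when $\beta$ is below a threshold $\beta_d$. The threshold is finite, so there is a stable phase around GD, but it is very large:
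$$\log\beta_d=\tfrac d4\log\tfrac d4+o(d).$$
For example, at $\beta=2^d$ the Hessian of the regularizer is within a factor $1+4^{-d}$ of a fixed multiple of the identity, and HU is still unstable for large $d$. The threshold measures how close a nonsingular $\pm1$ matrix can come to being singular.

For $1/d\le\beta\le1/3$, the growth rate per step is a constant multiple of $\eta$, whatever the dimension. This bears on the tuning of $\beta$, which Ghai et al. raise as a direction for further work. With $\eta\approx T^{-1/2}$, two values of $\beta$ at relative distance $e^{-c\sqrt T}$ can have cumulative losses that differ by $cT$.

For the spectral hypentropy update (SHU) on the trace-norm ball, the stable phase disappears already for $2\times2$ matrices.

**Related work.** Nonexpansiveness is the basis of the stability analysis of gradient methods (Hardt et al., 2016). The closest work to ours is by Vansover-Hager et al. (2026), who prove that mirror descent can be exponentially sensitive. Their well-conditioned example uses a nonlinear objective. Their example with a linear objective magnifies a fixed dual distance through the ill-conditioning of the entropy. Chaos of multiplicative weights in games (Palaiopanos et al., 2017) relies on gradients that depend on the iterate. In our setting both runs receive identical gradients, the dual distance itself grows, and the projection is the only cause.

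Invariant norms for families of oblique projections come from the theory of the Skorokhod problem (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001; Lipshutz and Ramanan, 2018). The alternative between bounded and exponentially growing matrix products is familiar from Berger and Wang (1992), and we prove an explicit form of it. Nearly singular sign matrices were constructed by Håstad (1994) and Alon and Vu (1997). Their matrices would give our lower bound on $\beta_d$ up to a factor $2^{O(d)}$. We adapt their idea to remove this factor.

**Organization of paper.** Sec. 2 defines sensitivity and gives the general tools. Sec. 3 treats HU on the $\ell_1$ ball. Sec. 4 treats SHU, and also HU on the Euclidean ball. The sign matrices are constructed in App. A.

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $B_p$ for the unit $\ell_p$ ball, and $\odot$ for the entrywise product. For $\beta>0$ we set
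$$\kappa=\sqrt{1+\beta^{-2}},\qquad a=\kappa-1,\qquad\text{so that}\qquad\beta^{-2}=a(a+2).$$

**The update in dual coordinates.** The hypentropy is
$$\phi_\beta(w)=\sum_i\Big(w_i\operatorname{arcsinh}(w_i/\beta)-\sqrt{w_i^2+\beta^2}\Big).$$
Its conjugate is $f(\theta)=\beta\sum_i\cosh\theta_i$, and the dual point $\theta$ represents the weights $w(\theta)=\nabla f(\theta)=\beta\sinh\theta$. For SHU the same functions act on singular values. In both cases $f$ is smooth and $\nabla^2f\succeq\beta I$, as the power series of $\cosh$ shows.

The domain $\mathcal K$ is $B_1$, $B_2$, or the unit trace-norm ball. Let $\Omega=\{\theta:w(\theta)\in\mathcal K\}$. This set is compact, and $u\theta$ lies in its interior whenever $\theta\in\Omega$ and $0\le u<1$. The Bregman projection $\Pi(x)$ is the unique $\theta\in\Omega$ such that $x-\theta$ lies in the normal cone of $\mathcal K$ at $w(\theta)$. On the losses $\langle g^t,\cdot\rangle$, both HU and SHU read
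$$\theta^{t+1}=\Pi(\theta^t-\eta g^t),\qquad w^t=w(\theta^t).$$
Throughout, $0<\eta\le1$, and each $g^t$ has norm at most 1 in the norm dual to that of $\mathcal K$. On $B_1$, the projection is soft thresholding:
$$\Pi(x)_i=\operatorname{sign}(x_i)(|x_i|-\lambda(x))_+,\qquad\lambda(x)=\min\Big\{\lambda\ge0:\beta\sum_i\sinh\big((|x_i|-\lambda)_+\big)\le1\Big\}.\tag{1}$$
The function $\lambda$ is 1-Lipschitz in $\ell_\infty$. On the trace-norm ball, $\Pi$ applies (1) to the singular values.

**Sensitivity.** Define
$$L_T=\sup\frac{\|\tilde\theta^{T+1}-\theta^{T+1}\|}{\|\tilde\theta^1-\theta^1\|},$$
over pairs of runs with distinct initial points in $\Omega$ and the same gradients. The algorithm is *stable* if $L_T$ is bounded uniformly in $T$ and $\eta$. It is *unstable* if there is $c>0$ with $L_T\ge ce^{c\eta T}$ for all $T$ and $\eta$. Since $w(\cdot)$ is bi-Lipschitz on $\Omega$, measuring weights instead gives the same two notions. All our lower bounds perturb the standard initial point $\theta^1=0$.

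GD has $L_T=1$. So does EG±, with weights $u-v$, in its dual variable $\frac12\log(u/v)$. For HU and SHU the growth is at most exponential in $\eta T$.

**Lemma 1.** *We have $L_T\le Ce^{C\eta T}$, where $C$ depends only on $\beta$ and $\mathcal K$. On $B_1$, $L_T\le\sqrt\kappa\,e^{\eta T}$.*

*Proof.* Let $\delta^t=\tilde\theta^t-\theta^t$ and $H_t=\int_0^1\nabla^2f(\theta^t+u\delta^t)\,du$, so that $\tilde w^t-w^t=H_t\delta^t$. Monotonicity of the normal cone gives $\langle H_{t+1}\delta^{t+1},\delta^t-\delta^{t+1}\rangle\ge0$. Hence $\|\delta^{t+1}\|_{H_{t+1}}\le\|\delta^t\|_{H_{t+1}}$.

Similarly, $\langle w^{t+1}-w^t,\theta^t-\eta g^t-\theta^{t+1}\rangle\ge0$ shows that each run moves by $O(\eta)$ per step. Thus $H_{t+1}\preceq e^{O(\eta)}H_t$, which proves the first claim. On $B_1$ each coordinate moves by at most $2\eta$. Since $|(\log\cosh)'|\le1$, we get $H_{t+1}\preceq e^{2\eta}H_t$. Finally, $\beta I\preceq H_t\preceq\beta\kappa I$. ∎

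Call a matrix *attainable* if it is a limit of Jacobians $D\Pi(x)$ along points whose distance to $\Omega$ tends to zero.

**Lemma 2.** *Suppose a product of $n$ attainable matrices has spectral radius greater than $\rho>1$. Let $R_0$ be the radius of $\Omega$ in the gradient norm. Then $L_T\ge\rho^{\lfloor\eta T/(n(2R_0+3))\rfloor}$, so the algorithm is unstable.*

*Proof.* Choose $x_1,\dots,x_n$ within distance $\eta/2$ of $\Omega$ so that $D\Pi(x_n)\cdots D\Pi(x_1)$ has spectral radius greater than $\rho$. For each $k$ in turn, choose gradients that do the following. Move along a segment from $0$ to an interior point within $\eta$ of $x_k$. Step to $x_k$, which is projected. Return along the segment from $\Pi(x_k)$ to $0$.

Each excursion takes at most $(2R_0+3)/\eta$ rounds. In every round except the step to $x_k$, the map $\Pi$ is locally the identity. The whole loop therefore fixes $0$, and its derivative there is the product above. Repeat the loop and pad with zero gradients. ∎

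The next lemma produces such products.

**Lemma 3.** *Let $\delta\in\mathbb R^n$. For $k=1,\dots,n$, let $J_k(z)=I-\nu_k(z)\mu_k(z)^\top$, where $\nu_k,\mu_k$ are $C^1$ near $z=0$. Suppose that $\nu_1(0),\dots,\nu_n(0)$ is a basis and that each $\langle\mu_k(z),\delta\rangle$ has a simple zero at $0$. Then some product $J_n(z_n)\cdots J_1(z_1)$ has an eigenvalue greater than 1.*

*Proof.* The map $(z_1,\dots,z_n)\mapsto J_n(z_n)\cdots J_1(z_1)\delta$ sends $0$ to $\delta$. Its $k$th partial derivative at $0$ is a nonzero multiple of $\nu_k(0)$ plus a combination of the $\nu_l(0)$ with $l>k$. By the inverse function theorem, its image contains $(1+\varepsilon)\delta$ for small $\varepsilon>0$. ∎

## 3 Sensitivity of the Hypentropy Update

In this section $\mathcal K=B_1$. The main result is the following.

**Theorem 4 (Threshold).** *For $d\le2$, HU is stable for every $\beta$. For each $d\ge3$ there is $\beta_d\in(0,\infty)$ such that:*

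- *if $\beta\ge\beta_d$, then $L_T\le3d$ for all $T$ and $\eta$;*
- *if $\beta<\beta_d$, then HU is unstable.*

*Moreover, $\beta_d\ge\beta_3=1/\sqrt3$, and for $d\ge9$,*
$$(d/4)^{d/4}\,e^{-O(d^{2/3}\log^3d)}\le\beta_d\le\sqrt2\,(d/4)^{d/4}\,e^{\sqrt d/2}.$$

For $d=1$ the projection is clipping, so we assume $d\ge2$.

### 3.1 Linearization

Let $s\in\{0,\pm1\}^d$ have nonempty support $A$. Call a probability vector $p$ on $A$ *admissible* if $p_i\ge1/(|A|+a)$ for all $i\in A$. Equivalently, $p_i=(1+ab_i)/(|A|+a)$ for a probability vector $b$ on $A$. Define
$$P_{s,p}\,\delta=\delta_A-\langle p,s\odot\delta\rangle\,s,$$
where $\delta_A$ is $\delta$ with the coordinates outside $A$ set to zero. We call $P_{s,p}$ a *vertex matrix* if $b$ is a coordinate vector.

Let $\mathcal S_a$ be the convex hull of all finite products of vertex matrices, including $I$. It is closed under products and under conjugation by signed permutations. It contains $P_{s,p}$ for every admissible $p$, so it grows with $a$.

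**Lemma 5.** *For all $x,x'\in\mathbb R^d$ there is $M\in\mathcal S_a$ with $\Pi(x)-\Pi(x')=M(x-x')$. Every vertex matrix is attainable.*

*Proof.* In the interior of $\Omega$ we have $D\Pi=I$. Suppose $x\notin\Omega$ and $|x_i|\ne\lambda(x)$ for all $i$. Then $s=\operatorname{sign}\Pi(x)$ is locally constant. Differentiating $\beta\sum_{i\in A}\sinh(s_ix_i-\lambda)=1$ gives
$$D\Pi(x)=P_{s,p},\qquad p_i\propto\cosh\theta_i,\qquad\theta=\Pi(x).\tag{2}$$
By convexity, $1\le\cosh\theta_i=\sqrt{1+w_i^2/\beta^2}\le1+a|w_i|$. Hence $p$ is admissible.

The remaining points form a null set. Indeed, $\partial\Omega$ bounds a convex body, and the condition $|x_i|=\lambda(x)>0$ determines $|x_i|$ from the other coordinates. So the Jacobian of the Lipschitz map $\Pi$ lies almost everywhere in the convex hull of $I$ and the vertex matrices. This hull is compact, and the first claim follows by mollifying $\Pi$ and integrating along a segment.

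For the second claim, take $\theta\in\partial\Omega$ with sign vector $s$. Formula (2) holds at $x=\theta+\lambda s$ for every $\lambda>0$. Let $\lambda\to0$ and $w(\theta)\to s_je_j$. ∎

**Lemma 6 (Dichotomy).** *If every product of vertex matrices has its diagonal in $[-1,1]$, then every $M\in\mathcal S_a$ has its entries in $[-3,3]$, and $L_T\le3d$. Otherwise $\mathcal S_a$ is unbounded and HU is unstable.*

*Proof.* In the first case, all matrices in $\mathcal S_a$ have their diagonals in $[-1,1]$. For $i\ne j$, take $s=e_i+e_j$ and $p$ uniform. Then $(MP_{s,p})_{ii}=(M_{ii}-M_{ij})/2$, so $|M_{ij}|\le3$. By Lemma 5, every composition of updates is $3d$-Lipschitz on $\mathbb R^d$.

Now suppose a product $M$ has $|M_{ii}|>1$. Its diagonal part $\Delta$ is the average of its conjugates by diagonal sign matrices. Hence $\Delta^N$ is an average of products of vertex matrices. For large even $N$ we have $\operatorname{tr}\Delta^N>d$. One of these products then has trace greater than $d$, and so spectral radius greater than 1. Apply Lemma 2. ∎

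### 3.2 Dimensions Two and Three

**Lemma 7.** *For $d=2$, $\mathcal S_a$ is always bounded. For $d=3$, it is bounded if and only if $a\le1$.*

*Proof.* Let $N(\delta)$ be the sum of the two largest $|\delta_i|$, which is a norm. Put $y=(s_i\delta_i)_{i\in A}$ and $y'_i=y_i-\langle p,y\rangle$. The entries of $P_{s,p}\delta$ on $A$ have absolute values $|y_i'|$, and $\langle p,y'\rangle=0$. For boundedness it suffices to show
$$N(P_{s,p}\delta)=\max y'-\min y',$$
because the right side equals $\max y-\min y\le N(\delta)$.

This is clear if $|A|\le2$. If $|A|=3$ and $a\le1$, then every $p_i\le1/2$. Order $y_1'\ge y_2'\ge y_3'$, and assume by symmetry that $y_2'\ge0$. Then $p_3|y_3'|\ge(1-p_3)y_2'\ge p_3y_2'$. So the middle entry has the smallest absolute value, as needed.

Now let $a>1$ and choose $2<k\le\kappa$. Put
$$s=(1,-1,-1),\qquad p=\frac{(k,1,1)}{k+2},\qquad R(x_1,x_2,x_3)=(x_2,x_3,x_1),\qquad M=RP_{s,p}.\tag{3}$$
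The vector $p$ is admissible. Let $\rho$ be either root of $(k+2)\rho^2=k(\rho+1)$, and let $\delta=(k/\rho-1,\ k/\rho^2-1,\ 1)$. Then $\delta_1+\delta_2=k$.

The vector $\rho(\delta_3,\delta_1,\delta_2)$ is orthogonal to $p\odot s$. It has the same values of $x_1+x_2$ and $x_1+x_3$ as $\delta$, so it lies on $\delta+\mathbb Rs$. It therefore equals $P_{s,p}\delta$, and $M\delta=\rho\delta$. Since $k>2$, one root exceeds 1. Since $R^3=I$, the matrix $M^3$ is a product of three conjugates of $P_{s,p}$ and lies in $\mathcal S_a$. ∎

### 3.3 An Invariant Norm

An oblique projection always expands some vector in the Euclidean norm. We build a norm that is constant in the direction $s$ wherever a projection along $s$ can land.

**Lemma 8.** *Let $q=\max\{2,(1+\sqrt d)/2\}$. If $a\le1/(4q^d)$, then $\mathcal S_a$ is bounded.*

*Proof.* Let $\mathcal V=\{\pm1\}^d\cup\{e_1,\dots,e_d\}$. For each subspace $E$ spanned by a subset of $\mathcal V$, set
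$$r_E=a\cdot\max_{\mathcal B}\frac{\prod_{v\in\mathcal B}(1+\|v\|)}{\operatorname{vol}(\mathcal B)},\qquad r_{\{0\}}=a.$$
Here $\mathcal B\subseteq\mathcal V$ ranges over bases of $E$, and $\operatorname{vol}$ is the volume of the spanned parallelepiped.

Hadamard's inequality gives $r_E\ge a$. If $\mathcal B$ contains $m\ge1$ sign vectors, subtract the first from the other $m-1$ and halve the differences. The resulting basis consists of integer vectors, so $\operatorname{vol}(\mathcal B)\ge2^{m-1}$. If $m=0$, the volume is 1. Therefore
$$a\le r_E\le2aq^d\le1/2.$$
Let $Q_E$ be the orthogonal projection onto $E^\perp$, and define the norm
$$N(\delta)=\max_E\frac{\|Q_E\delta\|}{\sqrt{1-r_E^2}}\ \ge\ \|\delta\|.$$

*Claim.* If $\delta\ne0$, $v\in\mathcal V$ and $|\langle v,\delta\rangle|\le a\|\delta\|$, then every $E$ that attains $N(\delta)$ contains $v$.

Scale so that $\|\delta\|=1$, and write $N=N(\delta)\ge1$. Since $\|Q_E\delta\|^2=N^2(1-r_E^2)$, we have $\|\delta-Q_E\delta\|\le r_E$. Suppose $v\notin E$. Put $E'=E+\mathbb Rv$, $h=\|Q_Ev\|>0$ and $g=\|v-Q_Ev\|<\|v\|$. Then
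$$|\langle Q_Ev,\delta\rangle|\le|\langle v,\delta\rangle|+|\langle v-Q_Ev,\delta-Q_E\delta\rangle|\le(1+g)r_E.$$
Appending $v$ to a basis of $E$ multiplies its volume by $h$, so $r_{E'}\ge(1+\|v\|)r_E/h$. Using $\|v\|^2=g^2+h^2$, we get
$$r_{E'}^2-r_E^2\ge\frac{(1+2\|v\|+g^2)\,r_E^2}{h^2}>\frac{\langle Q_Ev,\delta\rangle^2}{h^2}=\|Q_E\delta\|^2-\|Q_{E'}\delta\|^2.$$
As $N\ge1$, this gives $\|Q_{E'}\delta\|^2>N^2(1-r_{E'}^2)$, contrary to the definition of $N$. The claim follows.

Now let $\delta'=P_{s,p}\delta\ne0$, and let $E$ attain $N(\delta')$. Extend $s$ to a vector $\tilde s\in\{\pm1\}^d$. The vector $\delta'$ vanishes outside $A$ and satisfies $\langle p,s\odot\delta'\rangle=0$. Hence
$$|\langle\tilde s,\delta'\rangle|=a|\langle b,s\odot\delta'\rangle|\le a\|\delta'\|.$$
By the claim, $E$ contains $\tilde s$ and all $e_i$ with $i\notin A$. So $E$ contains $\delta-\delta'$, and $N(\delta')\le N(\delta)$. Thus every matrix in $\mathcal S_a$ is nonexpansive for $N$. ∎

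### 3.4 The Threshold

The bound in Lemma 8 is matched by nearly singular sign matrices. The next lemma is proved in App. A.

**Lemma 9.** *For large $d$ there are linearly independent $s^1,\dots,s^d\in\{\pm1\}^d$ and a vector $\delta$ such that $|\langle s^k,\delta\rangle|\le2$ for all $k$, and*
$$\|\delta\|_\infty\ge(d/4)^{d/2}e^{-O(d^{2/3}\log^3d)}.$$

*Proof of Theorem 4.* The case $d=2$ follows from Lemmas 6 and 7. For $d\ge3$, consider the set of $a>0$ for which $\mathcal S_a$ is bounded. It is downward closed, and it is nonempty by Lemma 8. It is closed in $(0,\infty)$, because the diagonal entries in Lemma 6 are continuous in $a$. It lies in $(0,1]$, by Lemma 7 applied to three coordinates. So it is an interval $(0,a_d]$, with $a_3=1$.

Define $\beta_d$ by $\beta_d^{-2}=a_d(a_d+2)$. Lemma 6 gives the two regimes. Moreover $\beta_d\ge\beta_3=1/\sqrt3$ and
$$\frac1{3a_d}\le\beta_d^2\le\frac1{2a_d}.$$
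Lemma 8 yields $\beta_d^2\le2q^d$. For $d\ge9$ we have $q^d\le(d/4)^{d/2}e^{\sqrt d}$, which proves the upper bound.

For the lower bound, take the vectors of Lemma 9. Write $D=\|\delta\|_\infty$, and suppose $a>2d/(D-2)$. Fix $k$ and let $y=s^k\odot\delta$. Since $|\sum_iy_i|\le2$, both $\max y$ and $-\min y$ are at least $(D-2)/d$. At the vertex $b=e_j$,
$$\langle p,y\rangle=\frac{\sum_iy_i+ay_j}{d+a},$$
and this takes both signs as $j$ varies. So there is an affine curve $p^k(z)$ of admissible vectors with $\langle p^k(z),y\rangle=z$ near $0$.

Apply Lemma 3 with $\nu_k=s^k$ and $\mu_k(z)=p^k(z)\odot s^k$. It gives a matrix in $\mathcal S_a$ with an eigenvalue greater than 1. Hence $a_d\le2d/(D-2)$, and $\beta_d^2\ge(D-2)/(6d)$. ∎

### 3.5 Dependence on β

We now compare two runs from $0$ with the same step size and gradients, but with parameters $\beta$ and $\beta'$.

Above the threshold the dependence is mild. For $x,u\ge0$ we have $\sinh((x-u)_+)\le e^{-u}\sinh x$. Hence the two functions $\lambda$ in (1) differ by at most $|\log(\beta'/\beta)|$. If $\beta\ge\beta_d$, we may exchange the projections one round at a time and use the Lipschitz bound from Lemma 6. The dual iterates then differ by at most $3d^{3/2}T|\log(\beta'/\beta)|$.

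In the range that contains the standard choice $\beta=1/d$, the behavior is very different.

**Theorem 10.** *There is an absolute constant $c>0$ such that the following hold whenever $1/d\le\beta\le1/3$.*

*(a) $L_T\ge ce^{c\eta T}$ for all $T$ and $\eta$.*

*(b) Suppose $\eta\le c$ and $e^{-c\eta T}\le|\beta'/\beta-1|\le c$. Then on some gradient sequence, the cumulative loss of HU with parameter $\beta$ exceeds that of HU with parameter $\beta'$ by at least $cT$.*

*Proof.* Let $n=\lfloor1/(3\beta)\rfloor$. Use gradients that are constant on three blocks of $n$ coordinates and vanish elsewhere. By (1), the block values and the losses are those of three-dimensional HU with parameter $n\beta$. So we may assume $d=3$ and $\beta\in[1/6,1/3]$. All constants below are uniform over this compact interval.

Use (3) with $k=3$. The eigenvalues of $M$ are $\rho=(3+\sqrt{69})/10>1.13$, $(3-\sqrt{69})/10\in(-1,0)$, and $0$. Since $\kappa>3$, there is $\theta^*\in\partial\Omega$ with signs $s$ and $\cosh\theta^*\propto(3,1,1)$, and it depends continuously on $\beta$. By (2), $P_{s,p}$ and its conjugates by powers of $R$ are attainable. Lemma 2 applied to $M^3$ proves (a).

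For (b), put $\varepsilon=\beta'/\beta-1$. We first separate the two runs and then turn the separation into loss.

*Separation.* Let $h=\frac12\min_i|\theta_i^*|$. A *loop* consists of the four translations
$$\theta^*-hs,\qquad2hs,\qquad-hs,\qquad-(\theta^*-hs),$$
each split into $O(1/\eta)$ equal gradient steps. The $\beta$-run starts at $0$, comes to rest at $\theta^*$ during the second leg, and returns to $0$.

Suppose the $\beta'$-run starts at $\delta$, with $\|\delta\|$ and $|\varepsilon|$ below a small absolute constant. It is projected only during the second leg, and always along $s$. So it ends the loop at $\delta-\tau s$, where
$$\beta'\sum_is_i\sinh(\theta_i^*+\delta_i-\tau s_i)=1.$$
This equation does not involve $\eta$. Relabel the coordinates by $R$ after each loop. By the implicit function theorem, the successive positions satisfy $\delta^0=0$ and
$$\delta^{j+1}=M\delta^j+\varepsilon\xi+O(\|\delta^j\|^2+\varepsilon^2),\qquad\xi=-\frac{Rs}{\beta\sum_i\cosh\theta_i^*}.$$

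Let $\ell$ be a left eigenvector of $M$ for $\rho$. Since $Ms=0$, we have $\langle\ell,s\rangle=0$. Also $\langle\ell,Rs\rangle\ne0$, since otherwise $\ell^\top M=\ell^\top R$ would have the same norm as $\ell$. Scale $\ell$ so that $\langle\ell,\varepsilon\xi\rangle=|\varepsilon|$.

Let $u_j=\langle\ell,\delta^j\rangle$. Let $v_j$ be the larger absolute value of the other two coordinates of $\delta^j$ in a fixed eigenbasis of $M$. For an absolute $C$,
$$u_{j+1}\ge\rho u_j+|\varepsilon|-e_j,\qquad v_{j+1}\le v_j+C|\varepsilon|+e_j,\qquad e_j=C(u_j^2+v_j^2+\varepsilon^2).$$
Put $K=2C+1$ and fix a sufficiently small constant $r$. If $v_j\le Ku_j$ and $u_j,|\varepsilon|\le r$, then $e_j\le(u_j+|\varepsilon|)/100$. It follows that
$$u_{j+1}\ge1.1u_j+|\varepsilon|/2\qquad\text{and}\qquad v_{j+1}\le Ku_{j+1}.$$
By induction, $u_j$ first exceeds $r$ after $O(\log(1/|\varepsilon|))$ loops, that is, after $O(cT)$ rounds. The $\beta$-run is then at $0$. The $\beta'$-run is at a point $\delta$ with $\|\delta\|=O(r)$, at distance at least $r/\|\ell\|$ from $\mathbb Rs$.

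*Loss.* Let $\Lambda_\beta(\delta)$ be the length of the interval $[u_-,u_+]=\{u:\delta+us\in\Omega\}$. The body $\Omega$ is strictly convex and centrally symmetric. So for $\delta\notin\mathbb Rs$, the midpoint of $\delta+u_+s$ and $-\delta-u_-s$ is an interior point. This means that $\Lambda_\beta(\delta)<\Lambda_\beta(0)$. By continuity and compactness, there is an absolute $\gamma>0$ with
$$\Lambda_{\beta'}(\delta)\le\Lambda_\beta(0)-\gamma$$
once $c$ is small enough.

Now alternate $m$ rounds of $g=-s$ with $m$ rounds of $g=s$, where $m=\Theta(1/\eta)$ and $m\eta$ exceeds both lengths. The endpoints of both chords have signs $\pm s$, so each run stays on its chord. After the first $m$ rounds, each run repeatedly crosses its chord and waits at the far end.

A waiting round has loss $-1$. Along a chord, $\langle s,w\rangle$ increases from $-1$ to $1$. The losses of the two crossings in a period are Riemann sums of this function with opposite signs, so they cancel up to $O(1)$. On a chord of length $\Lambda$, a full period therefore costs
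$$-2m+2\Lambda/\eta+O(1).$$
For small $\eta$, the $\beta$-run thus pays at least $\gamma/\eta$ more in each period of $O(1/\eta)$ rounds. The separation phase and the incomplete periods contribute $O(cT+1/\eta)$. This is $O(cT)$, because $e^{-c\eta T}\le c$. Taking $c$ small proves (b). ∎

## 4 Sensitivity of the Spectral Update

Lemma 8 relies on $B_1$ having finitely many facet normals. On the trace-norm ball and on $B_2$ the normals vary continuously, and Lemma 3 applies for every $\beta$.

Suppose $\partial\mathcal K$ is smooth near $w(\theta)$, with outer normal $\nu$. Then $\partial\Omega$ has normal $\mu=\nabla^2f(\theta)\nu$ at $\theta$, and $\langle\mu,\nu\rangle>0$. So $(\theta,\lambda)\mapsto\theta+\lambda\nu$ is a local diffeomorphism on $\partial\Omega\times\mathbb R$ near $\lambda=0$. For $\lambda>0$, $\Pi$ is the first component of its inverse. Letting $\lambda\to0$ shows that
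$$I-\frac{\nu\mu^\top}{\langle\mu,\nu\rangle}\quad\text{is attainable.}\tag{4}$$

**Theorem 11.** *SHU on the trace-norm ball of $\mathbb R^{m\times n}$ has $L_T=1$ if $\min\{m,n\}=1$. Otherwise it is unstable for every $\beta>0$.*

*Proof.* If $\min\{m,n\}=1$, then $\Omega$ is a Euclidean ball and $\Pi$ is the Euclidean projection.

Otherwise, use gradients supported on a $2\times2$ block, which reduces the problem to $m=n=2$. At an invertible boundary point $U\operatorname{diag}(\sigma)V^\top$ of $\Omega$, the two normals are
$$\nu=UV^\top,\qquad\mu\propto U\operatorname{diag}(\cosh\sigma)V^\top.$$
Take $V=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $U=QV$, with $Q$ orthogonal. Then
$$\nu=Q,\qquad\frac{\mu}{\langle\mu,\nu\rangle}=\frac12\,Q\begin{pmatrix}1&z\\z&1\end{pmatrix},\qquad z=\frac{\cosh\sigma_1-\cosh\sigma_2}{\cosh\sigma_1+\cosh\sigma_2}.$$
As $\beta\sinh\sigma$ ranges over positive pairs with sum 1, $z$ ranges over $(-z_0,z_0)$, where $z_0=a/(a+2)$.

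Fix $0<t<z_0$. Consider the four orthogonal matrices
$$Q=\frac1{\sqrt{1+t^2}}\begin{pmatrix}\pm t&1\\-1&\pm t\end{pmatrix},\qquad Q=\frac1{\sqrt{1+t^2}}\begin{pmatrix}\pm t&1\\1&\mp t\end{pmatrix}.$$
They form a basis of $\mathbb R^{2\times2}$. For $\delta=e_1e_1^\top$ we have $\langle\mu,\delta\rangle/\langle\mu,\nu\rangle=(Q_{11}+zQ_{12})/2$, which has a simple zero at $z=\mp t$. The result follows from (4) and Lemmas 3 and 2. ∎

**Theorem 12.** *HU on $B_2$ is unstable for every $\beta>0$ and $d\ge3$.*

*Proof.* It suffices to use three coordinates. Here $\nu=w$ and $\mu_i=\psi(w_i)$, where $\psi(x)=x\sqrt{x^2+\beta^2}$. Take $\delta=(1,1,1)$, so that $\langle\mu,\delta\rangle=\sum_i\psi(w_i)$. On the sphere this function vanishes at
$$(1,-1,0)/\sqrt2,\qquad(1,0,-1)/\sqrt2,\qquad(x,x,-y),$$
where $x,y>0$ solve $2x^2+y^2=1$ and $\psi(y)=2\psi(x)$.

Since $\psi(2x)>2\psi(x)$, we have $y<2x$, so the three points form a basis. The gradient of $\sum_i\psi(w_i)$ has positive entries, so it is parallel to none of them. Each zero is therefore simple along some curve on the sphere. Apply (4) and Lemmas 3 and 2. ∎

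## 5 Discussion

Without constraints, HU and EG± are the same algorithm (Ghai et al., 2019). They differ in how they return to the ball: EG± rescales, while HU projects. Our results show that this choice decides stability.

The signs are also essential. On the nonnegative part of $B_1$, the projection has the form $(x-\lambda\mathbf 1)_+$. Suppose an interval $J$ contains $0$ and all coordinates of the difference of two runs. Then the difference $\tau$ of their thresholds lies in $J$, and $J-\tau$ contains $0$ and all coordinates of the next difference. So HU is stable on that domain for every $\beta$.

Our lower bounds use worst-case gradient sequences, and they do not affect the known regret bounds. We have not determined how the growth rate depends on $\beta$ outside $[1/d,1/3]$. It is also open whether instability can occur for independent, identically distributed gradients.

## Appendix A. Nearly Singular Sign Matrices

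We prove Lemma 9 by building a linear system with $0/1$ coefficients that forces one unknown to be much larger than another. Step 1 uses Odlyzko's (1988) subspace estimate with a union bound over primes, as in Nguyen and Paquette (2020). The triangular chain in Step 2 follows the idea of Håstad (1994).

We use two published facts. A Hadamard matrix of order $2(q+1)$ exists for every odd prime $q$ (Paley, 1933). For large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001). So for any large constant $C_0$ and all large $d$, there is a Hadamard order $n+1$ with
$$C_0d^{2/3}\log^2d\le d-n\le2C_0d^{2/3}\log^2d.$$
Set $\varepsilon=n^{-1/3}$ and $k=\lceil n^{2/3}\log n\rceil$.

**Step 1: a large quotient group with few generators.** Normalize the Hadamard matrix, delete its first row and column, and replace $1,-1$ by $0,1$. The resulting $n\times n$ matrix $A_0$ has row sums $(n+1)/2$ and
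$$|\det A_0|=2^{-n}(n+1)^{(n+1)/2}.$$
By Hadamard's bound, no $0/1$ matrix of order $n$ has a larger determinant in absolute value.

Form $A$ by flipping each entry of $A_0$ independently with probability $\varepsilon$. By multilinearity and the matrix determinant lemma,
$$\mathbb E\,\frac{\det A}{\det A_0}=\frac{\det\big((1-2\varepsilon)A_0+\varepsilon\mathbf 1\mathbf 1^\top\big)}{\det A_0}\ge(1-2\varepsilon)^n=:\alpha,$$
since $\mathbf 1^\top A_0^{-1}\mathbf 1>0$. The ratio is at most 1, so it is at least $\alpha/2$ with probability at least $\alpha/2$.

Fix a prime $\pi$. In a subspace of $\mathbb F_\pi^n$ of codimension at least $k$, some $k$ coordinates are determined by the others. So a row of $A$ lies in it with probability at most $(1-\varepsilon)^k$. If $A$ has corank at least $k$ modulo $\pi$, then some $k$ rows lie in the span of the rest. This has probability at most $2^ne^{-\varepsilon k^2}$. The sum over all primes $\pi\le n^n$ is at most $(2n)^ne^{-n\log^2n}$, which is less than $\alpha/2$ for large $n$.

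We can therefore fix a $0/1$ matrix $A$ with
$$D:=|\det A|\ge(n/4)^{n/2}e^{-O(n^{2/3})}\tag{5}$$
and with corank less than $k$ modulo every prime divisor of $D$. The group $G=\mathbb Z^n/A\mathbb Z^n$ has order $D$ and is generated by $k$ elements.

**Step 2: a chain of equations.** Choose $B\in\mathbb Z^{n\times k}$ whose columns generate $G$. Reduce the columns modulo $A\mathbb Z^n$ so that $Y=A^{-1}B$ has entries in $[0,1)$. The entries of $B$ then lie in $[0,n]$.

Consider the lattice $\Gamma=\mathbb Z^k+Y^\top\mathbb Z^n$. Its dual is $\{z\in\mathbb Z^k:Bz\in A\mathbb Z^n\}$, the kernel of a surjection onto $G$. So $\mathbb Z^k$ has index $D$ in $\Gamma$. A triangular basis of $\Gamma$ provides vectors
$$\gamma^l=\frac{e_l}{D_l}-\sum_{j<l}c_{lj}e_j\in\Gamma,\qquad l=1,\dots,k,$$
with positive integers $D_l$ whose product is $D$. By adding integer vectors we may take $0\le c_{lj}<1$.

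Write $\gamma^l=m^l+Y^\top u^l$ with integer vectors $m^l,u^l$. Since $Y^\top A^\top=B^\top$ is integral, we may reduce $u^l$ modulo $A^\top\mathbb Z^n$. We then have $\|u^l\|_\infty\le n$ and $\|m^l\|_\infty\le n^2+1$.

In the unknowns $x\in\mathbb R^n$, $z=(z_1,\dots,z_k)$ and $z_0$, impose
$$Ax=Bz,\qquad\langle m^l,z\rangle+\langle u^l,x\rangle=z_{l-1}\quad(l=1,\dots,k).\tag{6}$$
These equations say that $x=Yz$ and $z_l=D_l\big(z_{l-1}+\sum_{1\le j<l}c_{lj}z_j\big)$. So the solutions form a line, and $z_0=1$ forces $z_k\ge D$.

**Step 3: coefficients 0 and 1.** One homogeneous $0/1$ equation defines a new unknown as minus the sum of any set of existing unknowns. With $O(1)$ such definitions we can negate, copy, add or double.

Create the unknowns $\pm2^jz_l$ for $0\le j\le\log_2n$ and $1\le l\le k$. Expanding the entries of $B$ in binary turns each row of $Ax=Bz$ into a $0/1$ equation.

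Each of the other $k$ equations in (6) sets to zero a linear form with integer coefficients of size $O(n^2)$. Split the coefficients by sign and by binary digit, and evaluate the form by Horner's rule with $O(\log n)$ new unknowns. Then require the result to be zero.

This uses $n+O(k\log n)$ unknowns, which is fewer than $d$ if $C_0$ is large. Add unknowns forced to be zero until there are $d-1$. Let the last unknown be minus the sum of all the others. We obtain a homogeneous $0/1$ system on $\mathbb R^d$, including the equation $\langle\mathbf 1,\cdot\rangle=0$, whose solutions form a line $\mathbb R\delta$. Listing $z_0$ first, we have $\delta_1=1$ and $\|\delta\|_\infty\ge D$.

**Step 4: signs.** Replace each row $u$ of the system by $2u-\mathbf 1\in\{\pm1\}^d$. Since $\mathbf 1$ is one of the rows, the new rows still span $\delta^\perp$. Choose a basis $s^1,\dots,s^{d-1}$ among them, and put $s^d=2e_1-\mathbf 1$. Then $\langle s^d,\delta\rangle=2$, so the $d$ vectors are linearly independent. By (5) and the choice of $n$,
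$$\log\|\delta\|_\infty\ge\frac d2\log\frac d4-O(d^{2/3}\log^3d).\qquad∎$$
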